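\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Dopt}{\Delta_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Square Law for Commanded Vehicles Below the\\ Stackelberg Threshold at Traffic Diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Commanding the lane choice of autonomous vehicles has been proposed as a remedy for selfish bypassing at traffic diverges. We determine how much this remedy can achieve in the two-exit model of Mehr, Li and Horowitz, when the authority may also randomize its commands and give human drivers private advice that they are free to ignore. We assume $C_i^c\le C_i^t$ and $\gamma_i>1$, which is weaker than their uniqueness conditions. Among the vehicles bound for the overloaded exit, let $\alpha$ be the fraction that is commanded, and let $\alpha^*$ be the fraction that does not bypass at the selfish equilibrium. Advice alone saves nothing, and for $\alpha\le\alpha^*$ neither do commands without private advice. Together, they lower the expected social cost for every $\alpha>0$, and a lottery over two traffic states is optimal. If $\alpha\le\alpha^*$ and the social optimum has some bypassing, no policy recovers more than the fraction $\big(\alpha/(2\alpha^*-\alpha)\big)^2$ of the loss due to selfishness. This fraction is best possible for every value of $\alpha/\alpha^*$. Without the bound on $C_i^c$, randomized commands can beat fixed ones by an arbitrarily large factor. Finally, in any network with smooth costs and a regular equilibrium that is not a stationary point of the social cost, private advice and command over a fraction $\alpha$ of each population save $\Omega(\alpha^2)$. For such networks and policies, the Stackelberg threshold is zero.
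\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicles that use the wrong lane up to a diverge, and then cut into the lane of their exit, impose delays on others. Mehr, Li and Horowitz~\cite{mlh} modeled this bypassing as a Wardrop equilibrium and gave conditions for its uniqueness. They observed that selfish drivers bypass more than is socially optimal, and proposed that a central authority command the lane choice of autonomous vehicles. They explored this proposal in an example, and suggested optimizing the commands at each penetration rate. We ask how low the social cost can be brought by any use of such vehicles. Earlier work on this kind of question falls into two groups: 1) commanding part of the traffic, and 2) advising selfish drivers.

The first group is known as Stackelberg routing~\cite{korilis,roughgarden}. Worst case bounds were given in~\cite{bonifaci} for general networks and in~\cite{kolarich} for mixed autonomy networks. In~\cite{sharma}, Sharma and Williamson introduced the \emph{Stackelberg threshold}, the amount of commanded flow needed for any improvement at all, and computed it for parallel links with linear latencies. Below the threshold, selfish drivers undo whatever the commanded vehicles achieve. Thresholds for horizontal queues were derived in~\cite{jebbari}. For lane choice, the framework of~\cite{mlh} was extended to bifurcating lanes in~\cite{lmh} and to weaving ramps in~\cite{wang}. In the latter work, the social cost was shown to stay on a plateau until the penetration rate reaches a critical value. These thresholds and plateaus concern deterministic commands.

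In the second group, advice is known to help when the authority has information about an uncertain road condition~\cite{das,zhu}. Equilibria of a fleet and selfish drivers under such uncertainty were studied in~\cite{ambrogio}. Without uncertainty, advice alone cannot improve on the Wardrop equilibrium. This was shown in~\cite{diaz} for parallel links, and by Koessler, Scarsini and Tomala~\cite{kst} for all nonatomic games with a convex potential. The idea that a leader can both randomize its action and correlate it with advice to its followers comes from the theory of finite games~\cite{vsz,conitzer}. Randomized routing of a fleet was considered in~\cite{jamroz}, in the context of competition for customers.

In this paper, we combine the two instruments in a setting with no exogenous uncertainty. For diverges whose cross cost coefficients do not exceed their traversal coefficients, and where bypassing has a positive extra cost, we first locate the threshold and show that randomization and public announcements do not move it (Theorem~\ref{thm:public}). In the example of~\cite{mlh}, it is $85.3\%$, well above the penetration rates considered there. We then show that private advice removes the threshold, and find an optimal policy (Theorem~\ref{thm:opt}). The authority makes the flows fluctuate slightly and places its own vehicles on whichever option is worse at the moment. A driver who follows the advice is then more often on the better option, and this reward sustains a lower average level of bypassing.

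Our main lower bound on the social cost is a square law (Theorem~\ref{thm:square}). Below the threshold, and when the optimum has some bypassing, it gives the exact largest fraction of the loss that can be recovered. We also show by example that equilibrium uniqueness cannot replace the bound on the cross costs (Theorem~\ref{thm:large}). Lastly, the construction extends to regular, locally inefficient equilibria of arbitrary networks with smooth costs (Theorem~\ref{thm:net}). Thus, two instruments that are separately useless by~\cite{sharma} and~\cite{kst} can be useful together. To our knowledge, this effect and its quadratic size are new.

Section~\ref{sec:model} defines the model and the policies. Section~\ref{sec:eq} collects properties of the equilibrium, and Section~\ref{sec:soc} compares it with the social optimum. Section~\ref{sec:mixed} contains the results for diverges, and Section~\ref{sec:net} those for networks. Section~\ref{sec:conc} concludes.

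\section{The Model}\label{sec:model}

We use the diverge of~\cite{mlh}. There are two lanes and two exits, with normalized demands $f_1+f_2=1$. Of the demand $f_i$, a \emph{steadfast} part $x_i^s$ travels on the lane of exit $i$. A \emph{bypassing} part $x_i^b=f_i-x_i^s$ travels on the other lane and changes lanes at the diverge. For $j\ne i$, the costs are
\begin{align*}
J_i^s&=C_i^t(x_i^s+x_j^b)+C_i^cx_i^b(x_i^s+x_j^b),\\
J_i^b&=C_j^t(x_j^s+\gamma_ix_i^b)+C_j^cx_j^b(x_j^s+x_i^b),
\end{align*}
where all coefficients are positive. We abbreviate
\[
a_i=C_i^t,\qquad c_i=C_i^c,\qquad g_i=(\gamma_i-1)C_j^t,\qquad b=x_1^b,\qquad r=x_2^b .
\]
The two lanes carry $L=f_1-b+r$ and $M=1-L$. With $K_1=(a_1+c_1b)L$ and $K_2=(a_2+c_2r)M$, we have $J_i^s=K_i$ and $J_i^b=K_j+g_ix_i^b$. The social cost $\sum_i(x_i^sJ_i^s+x_i^bJ_i^b)$ is
\[
S(b,r)=LK_1+MK_2+g_1b^2+g_2r^2 .
\]
Let $\phi_i=J_i^s-J_i^b$ be the incentive to bypass, and write $\phi=\phi_1$. Then
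\begin{equation}\label{eq:sum}
\phi=K_1-K_2-g_1b,\qquad \phi_1+\phi_2=-g_1b-g_2r .
\end{equation}
Except in Sections~\ref{sec:large} and~\ref{sec:net}, we assume
\begin{equation}\label{eq:ass}
c_i\le a_i\ \text{ and }\ \gamma_i>1\quad (i=1,2),\qquad\qquad a_1f_1>a_2f_2 .
\end{equation}
The first two conditions follow from the uniqueness conditions $c_i\le a_i$ and $c_i\le g_i$ of~\cite[Theorem~1]{mlh}. The last one names the overloaded exit as exit~1. It excludes only the tie $a_1f_1=a_2f_2$, where the flow without bypassing is both an equilibrium and a social optimum.

The authority commands a fraction $\alpha_i$ of the vehicles bound for exit $i$. Their costs count in $S$. We write
\[
\alpha=\alpha_1,\qquad m=\alpha f_1,\qquad H=f_1-m .
\]
In~\cite{mlh}, $\alpha_2=0$. Our results under~\eqref{eq:ass} hold for every $\alpha_2\in[0,1]$.

A \emph{state} consists of the flows $\mathbf x=(x_i^s,x_i^b)_i$ and their human driven parts $\mathbf h=(h_i^s,h_i^b)_i$, where $0\le\mathbf h\le\mathbf x$ and $h_i^s+h_i^b=(1-\alpha_i)f_i$. For given $b$, the possible values of $h:=h_1^s$ are
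\begin{equation}\label{eq:range}
\max\{H-b,0\}\le h\le\min\{H,f_1-b\}.
\end{equation}

\begin{definition}\label{def:policy}
A \emph{policy} is a probability distribution over states such that, for $i=1,2$,
\begin{equation}\label{eq:obey}
\E\big[h_i^s(J_i^s-J_i^b)\big]\le0,\qquad \E\big[h_i^b(J_i^b-J_i^s)\big]\le0 .
\end{equation}
It is \emph{public} if these inequalities hold conditionally on $\mathbf h$, and \emph{fixed} if it consists of a single state.
\end{definition}

To run a policy, the authority announces the distribution and secretly draws a state. It commands its own vehicles accordingly, and privately advises a uniformly chosen mass $h_i^b$ of the human drivers of exit $i$ to bypass, and the others to stay steadfast. Inequalities~\eqref{eq:obey} say that following the advice is a best response when the other drivers follow it. They are the obedience constraints of a correlated Wardrop equilibrium~\cite{kst}, imposed on the human drivers only. As usual, a policy is evaluated at this obedient outcome.

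Fixed policies are exactly the induced equilibria of~\cite[Section~6]{mlh}. Public policies include every equilibrium in which the commands may be random but all drivers have the same information.

\begin{remark}\label{rem:general}
The first expression in~\eqref{eq:obey} equals $\E[h_i^sJ_i^s+h_i^bJ_i^b]-(1-\alpha_i)f_i\E[J_i^b]$. This is the total regret of the human drivers of exit $i$ for not always bypassing. The second is their regret for not always staying steadfast. Hence~\eqref{eq:obey} holds at an equilibrium of any messaging scheme. It also holds for every limit of the empirical distributions of a day-to-day process in which the drivers have no regret in the long run, however the authority adapts its commands. Our lower bounds on the cost of all policies apply to these settings too.
\end{remark}

\section{Equilibrium Properties}\label{sec:eq}

\subsection{The Selfish Equilibrium}

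Put $W=a_1+a_2+g_1$ and $\Sigma=a_1+c_1b+a_2+c_2r$. Direct differentiation gives
\begin{equation}\label{eq:der}
\begin{aligned}
\partial_bS&=c_1L^2-2\phi, & \partial_rS&=c_2M^2+2(K_1-K_2)+2g_2r,\\
\partial_b\phi&=c_1L-\Sigma-g_1,\qquad & \partial_r\phi&=\partial_r(K_1-K_2)=\Sigma-c_2M>0 ,
\end{aligned}
\end{equation}
where the last inequality uses $c_2\le a_2$. The concave quadratic
\[
\phi(b,0)=a_1f_1-a_2f_2+(c_1f_1-W)b-c_1b^2
\]
is positive at $0$ and negative at $f_1$. Let $b^*$ be its only root in $(0,f_1)$, and define
\[
\ell=f_1-b^*,\quad k=c_1\ell,\quad \sigma=k\ell,\quad D=W+c_1b^*-k,\quad Q=D-k,\quad \mu=\sigma/D .
\]

\begin{proposition}\label{prop:eq}
Under~\eqref{eq:ass}, the only Wardrop equilibrium is $(b,r)=(b^*,0)$. With $S^*=S(b^*,0)$, we have, for $-b^*\le t\le\ell$,
\begin{align}
\phi(b^*+t,0)&=-Dt-c_1t^2,\label{eq:phi}\\
S(b^*+t,0)-S^*&=\sigma t+(Q+c_1t)t^2,\label{eq:S}\\
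(\ell-t)\,\phi(b^*+t,0)&=-\ell Dt+(Q+c_1t)t^2 .\label{eq:R}
\end{align}
Moreover,
\begin{equation}\label{eq:ineq}
D\ge\tfrac34W\ge3k,\qquad Q-c_1b^*\ge2k,\qquad \mu\le\tfrac43\ell^2(1-\ell)\le\tfrac13\ell .
\end{equation}
\end{proposition}

\begin{proof}
If $b=0$, then $\phi\ge\phi(0,0)>0$ by~\eqref{eq:der}, so steadfast drivers of exit~1 would deviate. Thus, an equilibrium has $b>0$ and $\phi\ge0$. By~\eqref{eq:sum}, $\phi_2<0$, so $r=0$, and the sign of $\phi(b,0)$ forces $b=b^*$. This flow is an equilibrium.

Equation~\eqref{eq:phi} is the expansion of $\phi(b,0)$ at $b^*$. Integrating $\partial_bS=c_1(\ell-t)^2-2\phi$ gives~\eqref{eq:S}, and multiplying out gives~\eqref{eq:R}.

Since $\phi(b^*,0)=0$ and $b^*\le1-\ell$,
\[
a_1\ell\le(a_1+c_1b^*)\ell=a_2(1-\ell)+g_1b^*\le(a_2+g_1)(1-\ell).
\]
Hence $c_1\le a_1\le W(1-\ell)$, and so $k\le W\ell(1-\ell)\le W/4$. Inequalities~\eqref{eq:ineq} now follow from $D\ge W-k$, $Q-c_1b^*=W-2k$ and $\mu=c_1\ell^2/D$.
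\end{proof}

\subsection{Bypassing Toward the Other Exit}

A policy may send vehicles bound for exit~2 through the overloaded lane. The next proposition will let us disregard such states.

\begin{proposition}\label{prop:r}
Assume~\eqref{eq:ass} and put $\bar h=\min\{H,\ell\}$. Let $\tau_0,\lambda\ge0$ satisfy $\tau_0+\lambda\bar h\le3\mu$. Then every state that minimizes $S+(\tau_0+\lambda h)\phi$ has $r=0$.
\end{proposition}

\begin{proof}
Suppose that a minimizer has $r>0$. At this state, let $\tau=\tau_0+\lambda h$ and $N=c_2M(\tau-M)$. Let $F=S+\tau\phi$, with $\tau$ held fixed. By~\eqref{eq:der},
\begin{align*}
\partial_rF&=2(K_1-K_2)+2g_2r+\tau\Sigma-N,\\
\partial_bF&=-2(K_1-K_2)+c_1L(L+\tau)+g_1(2b-\tau)-\tau\Sigma .
\end{align*}
Since $r$ can be lowered, $\partial_rF\le0$. As $N\le c_2\tau\le\tau\Sigma$ and $g_2r>0$, we get $K_2>K_1$. The difference $K_2-K_1$ is decreasing in $r$, so
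\begin{equation}\label{eq:gap}
0<K_2-K_1\le(K_2-K_1)(b,0)\le(a_1+a_2)b .
\end{equation}
In particular, both $\phi(b,r)$ and $\phi(b,0)$ are negative. Therefore $b>b^*$, $h\le\bar h$ and $\tau\le3\mu$.

For small $\varepsilon>0$, we may replace $(b,h)$ by $(b-\varepsilon,\max\{h,H-b+\varepsilon\})$ without violating~\eqref{eq:range}. Raising $h$ does not raise the objective, because $\phi<0$. Hence $\partial_bF\le0$ as well. Adding the two derivatives gives
\[
c_1L(L+\tau)+g_1(2b-\tau)<N .
\]
From $\partial_rF\le0$, $\Sigma\ge a_1+a_2$ and~\eqref{eq:gap}, we also have $2b-\tau\ge-N/(a_1+a_2)$. Thus
\[
c_1L(L+\tau)<\frac{NW}{a_1+a_2}.
\]
This forces $N>0$, so $M<\tau$ and $L(L+\tau)\ge L>1-\tau$. Also, $N\le c_2\tau^2/4\le(a_1+a_2)\tau^2/4$. Using $\tau\le3\mu$ and~\eqref{eq:ineq}, we obtain
\[
c_1(1-3\mu)<\tfrac94W\mu^2\le3D\mu^2=3c_1\ell^2\mu .
\]
It follows that
\[
1<3\mu(1+\ell^2)\le4(\ell^2+\ell^4)(1-\ell)\le4\Big(\frac4{27}+\frac{256}{3125}\Big)<1,
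\]
which is a contradiction.
\end{proof}

\section{Socially Optimal Lane Choice}\label{sec:soc}

Let $\Dopt=S^*-\min S$ be the loss due to selfishness. We now estimate it, and show that every flow cheaper than the equilibrium creates a proportionate incentive to bypass.

\begin{proposition}\label{prop:soc}
Under~\eqref{eq:ass}, the following hold.
\begin{enumerate}
\item[(a)] In every state, $S+\mu\phi\ge S^*$.
\item[(b)] $0<\Dopt\le\min\{\sigma^2/(4Q-2k),\ k\ell^2/8\}$.
\item[(c)] If some social optimum has bypassing, then $\Dopt\ge\sigma^2/(4Q)$. This is the case whenever $c_1f_1^2<2(a_1f_1-a_2f_2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Proposition~\ref{prop:r} with $\tau_0=\mu$ and $\lambda=0$, it suffices to consider $r=0$. There, \eqref{eq:phi}, \eqref{eq:S} and~\eqref{eq:ineq} give
\[
S+\mu\phi-S^*=(Q+c_1t-c_1\mu)t^2\ge(2k-k/3)t^2\ge0 .
\]

(b) By Proposition~\ref{prop:r} with $\tau_0=\lambda=0$, every social optimum has $r=0$. By~\eqref{eq:S},
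\[
\Dopt=\max_{0\le u\le b^*}\big[\sigma u-(Q-c_1u)u^2\big]>0 .
\]
As $Q-c_1u\ge2k$, the bracket is at most $k\ell u-2ku^2\le k\ell^2/8$, and it is nonpositive for $u\ge\ell/2$. For $u\le\ell/2$, we have $Q-c_1u\ge Q-k/2$, which gives the other bound.

(c) An optimum with bypassing corresponds to a maximizer $u_0\in(0,b^*)$. Then $\sigma-2Qu_0+3c_1u_0^2=0$, so $u_0\ge\sigma/(2Q)$. Hence $u=\sigma/(2Q)$ is feasible, and it gives a value of at least $\sigma^2/(4Q)$. The stated sufficient condition is $\partial_bS(0,0)<0$.
\end{proof}

\section{Mixed Autonomy Setting}\label{sec:mixed}

The \emph{saving} of a policy is $S^*-\E[S]$. Let $\Delta(\alpha)$ be the supremum of the savings of all policies, and let
\[
\alpha^*=\ell/f_1
\]
be the steadfast fraction of the vehicles of exit~1 at the selfish equilibrium.

\subsection{Public Policies}

For fixed policies, the next theorem is the analogue at a diverge of the thresholds in~\cite{sharma,wang}. Since the costs are nonlinear, the extension to random commands is not automatic, and Section~\ref{sec:large} shows that it can fail without~\eqref{eq:ass}.

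\begin{theorem}\label{thm:public}
Assume~\eqref{eq:ass}. If $\alpha\le\alpha^*$, no public policy has a positive saving. If $\alpha>\alpha^*$, some fixed policy has a positive saving.
\end{theorem}

\begin{proof}
Let $\alpha\le\alpha^*$, so that $H\ge b^*$, and condition on $\mathbf h$. If $h>0$, then $\E[\phi\mid\mathbf h]\le0$, and Proposition~\ref{prop:soc}(a) gives $\E[S\mid\mathbf h]\ge S^*$.

If $h=0$, then $b\ge H\ge b^*$, and we claim that $S\ge S^*$ in every such state. For $\phi\le0$, this follows from Proposition~\ref{prop:soc}(a). For $\phi>0$, lower $r$ until $\phi=0$, which is possible because $\phi(b,0)\le0$. Along the way $K_1>K_2$, so $S$ decreases by~\eqref{eq:der}. It ends at a value of at least $S^*$, which proves the claim.

If $\alpha>\alpha^*$, take $r=h=0$ and $b\in[H,b^*)$ close to $b^*$. Then $\phi_1>0>\phi_2$, so~\eqref{eq:obey} holds, and $S<S^*$ by~\eqref{eq:S}.
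\end{proof}

\subsection{The Optimal Policy}

For $r=0$ and a given $b$, the product $h\phi$ is smallest when as many commanded vehicles as possible take the costlier option. By~\eqref{eq:range}, this means that $h$ equals
\[
\hat h(b)=\begin{cases}\max\{H-b,0\}, & b\le b^*,\\ \min\{H,f_1-b\}, & b>b^*.\end{cases}
\]
The function $R(b)=\hat h(b)\phi(b,0)$ is continuous. It is nonnegative on $[0,b^*]$ and nonpositive on $[b^*,f_1]$. For $\lambda\ge0$, define
\[
V_\lambda(b)=S^*-S(b,0)-\lambda R(b),\qquad
v_-(\lambda)=\max_{[0,b^*]}V_\lambda,\qquad v_+(\lambda)=\max_{[b^*,f_1]}V_\lambda .
\]
We use the standard device of relaxing a constraint with a multiplier and mixing two maximizers. Propositions~\ref{prop:r} and~\ref{prop:soc} show that only one of the four constraints in~\eqref{eq:obey} needs a multiplier.

\begin{theorem}\label{thm:opt}
Assume~\eqref{eq:ass} and $0\le\alpha<1$. Then
\[
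\Delta(\alpha)=\min_{\lambda\ge0}\ \max_{0\le b\le f_1}V_\lambda(b),
\]
and $\Delta(\alpha)$ lies between $v_-(\lambda)$ and $v_+(\lambda)$ for every $\lambda\ge0$. It is attained by a policy with at most two states, each having $r=0$ and $h=\hat h(b)$. If $\alpha>0$, then $\Delta(\alpha)>0$.
\end{theorem}

\begin{proof}
The functions $v_\pm$ are continuous and nonnegative. The function $v_-$ is nonincreasing with $v_-(0)=\Dopt>0$, and $v_+$ is nondecreasing with $v_+(0)=0$. We first show that they cross before $\bar\lambda=3\mu/\bar h$.

Take $t=\sigma/(2Q)$. By~\eqref{eq:ineq}, $t\le\ell/4$ and $c_1t\le Q/8$. Also, $\hat h(b^*+t)=\min\{H,\ell-t\}\ge\bar h(\ell-t)/\ell$. Equations~\eqref{eq:S} and~\eqref{eq:R}, with $3\mu\le\ell$, give
\[
v_+(\bar\lambda)\ge2\sigma t-\Big(1+\frac{3\mu}{\ell}\Big)(Q+c_1t)t^2
\ge\frac{7\sigma^2}{16Q}>\frac{\sigma^2}{3Q}\ge\Dopt\ge v_-(\bar\lambda),
\]
where we used Proposition~\ref{prop:soc}(b) and $2k\le Q$. Hence $v_-(\lambda^*)=v_+(\lambda^*)=:v$ for some $\lambda^*\in(0,\bar\lambda)$. By monotonicity, $v$ lies between $v_-(\lambda)$ and $v_+(\lambda)$ for every $\lambda$, and $v=\min_\lambda\max_bV_\lambda(b)$.

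Every policy has $\E[h\phi]\le0$. Its saving is therefore at most $\E[S^*-S-\lambda^*h\phi]$. By Proposition~\ref{prop:r}, the quantity inside the expectation is maximized at a state with $r=0$, so it never exceeds $v$. Thus $\Delta(\alpha)\le v$.

Conversely, let $b_-$ and $b_+$ attain $v_-(\lambda^*)$ and $v_+(\lambda^*)$. Since $R(b_-)\ge0\ge R(b_+)$, we can mix the two corresponding states so that $\E[h\phi]=0$. The mixture saves exactly $v$. By Proposition~\ref{prop:soc}(a), $\E[\phi]\ge v/\mu\ge0$. Consequently,
\[
\E[h_1^b\phi]=H\,\E[\phi]-\E[h\phi]\ge0,\qquad \E[\phi_2]=-\E[\phi]-g_1\E[b]\le0 .
\]
All vehicles of exit~2 are steadfast in both states, so all four inequalities in~\eqref{eq:obey} hold. Thus $\Delta(\alpha)=v$.

Finally, let $\alpha>0$. Then $\underline h:=\max\{H-b^*,0\}$ is smaller than $\bar h$. The left and right derivatives of $V_{\lambda^*}$ at $b^*$ are $\lambda^*\underline hD-\sigma$ and $\lambda^*\bar hD-\sigma$. The first is smaller than the second, so $b^*$ is not a maximizer. Hence $v>V_{\lambda^*}(b^*)=0$.
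\end{proof}

\subsection{The Square Law}

We can now bound the social cost of every policy explicitly.

\begin{theorem}\label{thm:square}
Assume~\eqref{eq:ass}. For $0\le\alpha\le\alpha^*$, put $\theta=\alpha/(2\alpha^*-\alpha)$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha^*$, then $\Delta(\alpha)\le\theta^2\sigma^2/\big(4(D-k)\big)$. In particular, $\Delta(0)=0$. If, in addition, some social optimum has bypassing, then
\begin{equation}\label{eq:law}
\Delta(\alpha)\le\Big(\frac{\alpha}{2\alpha^*-\alpha}\Big)^2\Dopt .
\end{equation}
\item[(b)] If $\alpha\le\min\{\alpha^*,1-\alpha^*\}$, then $\Delta(\alpha)\ge\theta^2\sigma^2/\big(4(D+k)\big)$. This is at least half of the first bound in (a).
\item[(c)] For every $\varepsilon>0$, there is a diverge that satisfies the uniqueness conditions of~\cite{mlh}, has bypassing at its optimum, and has $\Delta(\alpha)\ge(1-\varepsilon)\theta^2\Dopt$ for all $\alpha\le\alpha^*$.
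\item[(d)] For all $\alpha\in[0,1]$, every policy has $\E[S]\ge(1-\alpha^2/8)S^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha\le\alpha^*$. Then $m\le\ell$ and $\theta=m/(2\ell-m)\le m/\ell\le1$. Choose $\lambda=(1+\theta)k/D$, so that
\[
\lambda\ell D=(1+\theta)\sigma,\qquad \lambda(\ell-m)D=(1-\theta)\sigma .
\]
For $0<t\le\ell$, we have $\hat h(b^*+t)\le\ell-t$, with equality if $m\le b^*$. For $0\le u\le b^*$, we have $\hat h(b^*-u)=\ell+u-m$. Equations~\eqref{eq:phi}--\eqref{eq:R} give
\begin{align}
V_\lambda(b^*+t)&\le\theta\sigma t-\big[(1+\lambda)(Q+c_1t)\big]t^2,\label{eq:high}\\
V_\lambda(b^*-u)&=\theta\sigma u-\big[(1+\lambda)(Q-c_1u)+\lambda mc_1\big]u^2,\label{eq:low}
\end{align}
with equality in~\eqref{eq:high} if $m\le b^*$.

(a) The bracket in~\eqref{eq:high} is at least $Q$. The bracket in~\eqref{eq:low} is at least $2k$, so~\eqref{eq:low} is nonpositive for $u\ge\ell/2$. For $u\le\ell/2$, that bracket is at least
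\[
\Big(1+\frac kD\Big)\Big(Q-\frac k2\Big)=Q+\frac{k(D-3k)}{2D}\ge Q .
\]
Hence both $v_\pm(\lambda)$ are at most $\max_z(\theta\sigma z-Qz^2)=\theta^2\sigma^2/(4Q)$. Theorem~\ref{thm:opt} gives the first claim, and Proposition~\ref{prop:soc}(c) gives~\eqref{eq:law}.

(b) Now $m\le b^*$. Take $t=u=\theta\sigma/(2(D+k))$. This is at most $\theta\ell/8\le m/8$, so both points are feasible. Since $mc_1\le k$, the bracket in~\eqref{eq:low} is at most $Q+\lambda D\le D+k$. Since $\lambda\le2k/D<1$ and $c_1t\le k^2/(2D)$, the bracket in~\eqref{eq:high} is at most $Q+2kQ/D+k^2/D\le D+k$. Hence both $v_\pm(\lambda)$ are at least $\theta^2\sigma^2/(4(D+k))$, and Theorem~\ref{thm:opt} applies. The comparison with (a) follows from $D\ge3k$.

(c) Take $a_1=6$, $a_2=1$, $\gamma_1=\gamma_2=2$, $f_1=1/2$ and $c_1=c_2=c$. As $c\to0$, we have $b^*\to5/16$, $\alpha^*\to3/8$ and $k/D\to0$. For small $c$, the uniqueness conditions hold, the optimum has bypassing, and (b) applies to all $\alpha\le\alpha^*$. By Proposition~\ref{prop:soc}(b),
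\[
\Delta(\alpha)\ge\frac{4D-6k}{4D+4k}\,\theta^2\Dopt ,
\]
and the fraction tends to $1$.

(d) For $\alpha\le\alpha^*$, part (a) with $\theta\ell\le m$ and $Q\ge2k$ gives $\Delta(\alpha)\le km^2/8$. For $\alpha>\alpha^*$, we have $\Delta(\alpha)\le\Dopt\le k\ell^2/8\le km^2/8$. At the selfish equilibrium, every vehicle of exit~1 pays at least $a_1\ell\ge k$. Thus $km^2\le\alpha^2f_1k\le\alpha^2S^*$.
\end{proof}

\begin{example}
The example in~\cite[Section~6]{mlh} has $C_i^t=C_i^c=1$, $\gamma_i=2.7$ and $f_1=0.65$, with $\alpha=1/4$ or $\alpha=1/2$. Here $\phi(b,0)=0.3-3.05b-b^2$, so
\[
b^*\approx0.0954,\qquad \alpha^*\approx0.853,\qquad S^*\approx0.551,\qquad \Dopt\approx0.0090 .
\]
By Theorem~\ref{thm:public}, none of the commands compared there improves on the uncontrolled equilibrium. The optimum has bypassing because $0.65^2<0.6$. By~\eqref{eq:law}, no policy recovers more than $3.0\%$ of the loss at $\alpha=1/4$, or more than $17.2\%$ at $\alpha=1/2$. Theorem~\ref{thm:opt} gives the actual values. For $\alpha=1/2$, numerical evaluation yields $v_+(0.337)\approx2.17\times10^{-4}$ and $v_-(0.337)\approx2.19\times10^{-4}$. The best policy thus recovers about $2.4\%$ of the loss.
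\end{example}

\subsection{Large Cross Costs}\label{sec:large}

One might expect Theorems~\ref{thm:public} and~\ref{thm:square} to hold whenever the equilibrium is unique. The following example shows that they do not.

\begin{theorem}\label{thm:large}
Let $0<\varepsilon<1/2$ and $\alpha_2=0$. There is a symmetric diverge with $c_i>a_i$, whose equilibrium is unique for every demand, and a demand at which both of the following hold.
\begin{enumerate}
\item[(a)] Every fixed policy with $\alpha\le1-\varepsilon$ costs at least $\varepsilon^{-1}\min S$.
\item[(b)] Some public policy with $\alpha=\varepsilon$ has expected cost at most $(1+\varepsilon)\min S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $a_i=1$, $g_i=g>0$ and $c_i=2g$. By symmetry, let $f_1=1/2+\eta$ with $\eta\ge0$. With $z=\eta-b+r$, we have
\[
\phi_1=2z(1+gb)-2grM,\qquad \phi_2=-2z(1+gr)-2gbL .
\]
By~\eqref{eq:sum}, $b$ and $r$ are not both positive at an equilibrium. If $r>0=b$, then $\phi_2<0$, which is impossible. Hence $r=0$ and $\phi_1=2(\eta-b)(1+gb)$. The only equilibrium is therefore $(b,r)=(\eta,0)$.

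Now let $0<\eta<\varepsilon/2$ and $g=\eta^{-3}$. Note that $1/2\le\min S\le S(0,0)=1/2+2\eta^2<1$.

(a) Suppose that a fixed policy has $b<\eta$. Then $z>0$, so $\phi_2<0$ and $r=0$. Hence $\phi_1>0$, all human drivers of exit~1 bypass, and $b\ge H\ge\varepsilon/2>\eta$. This contradiction shows that $b\ge\eta$, and so $S\ge g\eta^2=1/\eta>1/\varepsilon$.

(b) Let all human drivers stay steadfast. With probability $p$, command the whole mass $m=\varepsilon f_1>\eta$ to bypass, and otherwise command it to stay steadfast. Choose $p$ so that $p(m-\eta)(1+gm)=(1-p)\eta$. Then $\E[\phi_1]=0$ and $\E[\phi_2]\le0$. Since $\mathbf h$ is constant, this is a public policy. As $S(m,0)\le3(1+gm)$,
\[
\E[S]\le\frac12+2\eta^2+\frac{3\eta}{m-\eta},
\]
which tends to $1/2$ as $\eta\to0$.
\end{proof}

\section{Mixed Autonomy Networks}\label{sec:net}

The mechanism behind Theorem~\ref{thm:opt} extends beyond diverges. Consider finitely many links and populations. Population $i$ has demand $f_i>0$ and a finite set of routes, which are distinct sets of links. Let $P$ be the disjoint union of the route sets, and let $\chi_p$ be the incidence vector of route $p$. A route flow $y$ gives link loads $x=\sum_py_p\chi_p$. The vector $K(x)$ of link costs is twice continuously differentiable on a neighborhood of the feasible loads, and may be nonseparable and asymmetric. Route $p$ costs $J_p=\ip{\chi_p}{K(x)}$, and the social cost is $S(x)=\ip{x}{K(x)}$.

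The authority commands a fraction $\alpha$ of \emph{each} population. A state splits $y$ into a commanded flow $w\ge0$ and a human flow $h\ge0$, with demands $\alpha f_i$ and $(1-\alpha)f_i$. A policy is a distribution over states such that
\begin{equation}\label{eq:netobey}
\E[h_p(J_p-J_q)]\le0\quad\text{for all routes $p,q$ of the same population.}
\end{equation}

Fix a Wardrop equilibrium $y^*$ with loads $x^*$, and measure savings and $\Delta(\alpha)$ against $S(x^*)$. Call a route $p$ \emph{used} if $y_p^*>0$. Let $T$ be the span of the vectors $\chi_p-\chi_q$, where $p$ and $q$ are used routes of the same population. Let $\Pi$ be the orthogonal projection onto $T$, let $A$ be the Jacobian of $K$ at $x^*$, and write $\nabla S$ for $\nabla S(x^*)$.

\begin{definition}
The equilibrium is \emph{regular} if each unused route is strictly costlier than the used routes of its population, and $\Pi A:T\to T$ is invertible. It is \emph{locally inefficient} if $\ip{\nabla S}{\chi_{q_0}-\chi_{p_0}}<0$ for some used route $p_0$ and some route $q_0$ of the same population.
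\end{definition}

When $S$ is convex, an equilibrium is locally inefficient exactly when it is not socially optimal. Invertibility of $\Pi A$ on $T$ is automatic when $K$ is \emph{strongly monotone}, that is, when $\ip{x-x'}{K(x)-K(x')}\ge\kappa|x-x'|^2$ for some $\kappa>0$ and all feasible loads. Separable costs with positive derivatives have this property.

\begin{example}
Route one unit over two links with costs $2x_1$ and $1$. The equilibrium has $x_1=1/2$, and $S=1+t+2t^2$ at $x_1=1/2+t$. Let $0<\alpha\le1/2$. No fixed policy saves anything, since $x_1<1/2$ would send all human drivers to link~1.

Put $\delta=\alpha/8$. With probability $(1/2-\delta)/(1-\alpha)$, take $x_1=1/2-\delta$ and place all commanded vehicles on link~2. Otherwise, take $x_1=1/2+\delta$ and place them on link~1. Then $\E[h_2(J_2-J_1)]=0$ and $\E[J_2-J_1]>0$, so~\eqref{eq:netobey} holds. The saving is $\delta(\alpha-2\delta)/(1-\alpha)-2\delta^2\ge\alpha^2/16$.
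\end{example}

\begin{theorem}\label{thm:net}
Let $y^*$ be a regular and locally inefficient equilibrium.
\begin{enumerate}
\item[(a)] There is a constant $C>0$, depending on the game and on $y^*$, such that $\Delta(\alpha)\ge C\alpha^2$ for all $\alpha\in(0,1]$.
\item[(b)] Suppose also that $K$ is strongly monotone. Then, as $\alpha\to0$, either fixed policies already save $\Omega(\alpha)$, or $\Delta(\alpha)=\Theta(\alpha^2)$. In particular, $\Delta(\alpha)=\Theta(\alpha^2)$ whenever the Stackelberg threshold for fixed policies is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For each used route $p$, regularity gives $z_p\in T$ with $\Pi Az_p=\Pi(2\chi_p-\mathbf 1)$. For every other used route $q$ of the same population,
\begin{equation}\label{eq:expose}
\ip{\chi_p-\chi_q}{Az_p}=\ip{\chi_p-\chi_q}{2\chi_p-\mathbf 1}=|p\setminus q|+|q\setminus p|\ge1 .
\end{equation}
Each $z_p$ is the load of a demand preserving perturbation of the flows on used routes. Fix one such perturbation for each $p$. Let $Z=\pm z_p$, where the used route and the sign are uniform and independent. Put $v=\chi_{q_0}-\chi_{p_0}$, and fix $N>0$ so large that
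\[
N\ip{\nabla S}{v}+\tfrac12\E\ip{Z}{\nabla^2S(x^*)Z}\le-2 .
\]

Let $\delta=\eta\alpha$, where $\eta\in(0,1]$ is chosen below. Perturb $y^*$ so that the loads change by $\delta Z$, and move a further mass $N\delta^2$ from $p_0$ to $q_0$. Thus $x=x^*+\delta Z+N\delta^2v$. By Taylor's theorem and $\E[Z]=0$, the saving is at least $\delta^2$ for small $\delta$.

Commanded vehicles supply the mass $N\delta^2$ on $q_0$. In population $i$, the remaining commanded mass $m_i$ is deterministic, and $m_i\ge\alpha f_i/2$ for small $\alpha$. Place it on a used route of that population that maximizes $\ip{\chi_p}{AZ}$, and let $I_p$ be the indicator that $p$ is selected. For small $\alpha$, the flow $h=y-w$ is nonnegative and vanishes on unused routes, and unused routes remain strictly costlier. Hence we need to check~\eqref{eq:netobey} only for distinct used routes $p,q$ of a population $i$.

For such routes, put $\xi=\ip{\chi_p-\chi_q}{AZ}$. Then
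\[
J_p-J_q=\delta\xi+O(\delta^2),\qquad h_p=y_p^*-m_iI_p+O(\delta),
\]
with constants independent of $\eta$ and $\alpha$. We have $\E[\xi]=0$ and $I_p\xi\ge0$. By~\eqref{eq:expose}, $I_p\xi\ge1$ when $Z=z_p$, which has probability at least $1/(2|P|)$. Therefore
\[
\E[h_p(J_p-J_q)]=-\delta m_i\E[I_p\xi]+O(\delta^2)\le-\frac{f_i}{4|P|}\,\alpha\delta+O(\delta^2).
\]
This is negative once $\eta$ is small enough. Thus $\Delta(\alpha)\ge\eta^2\alpha^2$ for all small $\alpha$. Scaling $h$ down by a constant while keeping $y$ preserves~\eqref{eq:netobey}, so $\Delta$ is nondecreasing. This gives (a) on all of $(0,1]$.

(b) For an unused route $q$, let $p$ be a used route of its population. Let $d_q$ be the unique vector in $\chi_q-\chi_p+T$ with $\Pi Ad_q=0$.

Suppose first that $\ip{\nabla S}{d_q}<0$ for an unused route $q$ of some population $i$. Since $\Pi K(x^*)=0$, the implicit function theorem gives $t(\varepsilon)\in T$ with $t(\varepsilon)=O(\varepsilon^2)$ and $\Pi K(x^*+\varepsilon d_q+t(\varepsilon))=0$. For small $\varepsilon>0$, these loads come from a flow near $y^*$ with mass $\varepsilon$ on $q$ and none on the other unused routes. The used routes of each population have equal costs and remain the cheapest. Take $\varepsilon=\alpha f_i$, and let the commanded vehicles of population $i$ carry the mass on $q$. This is a fixed policy that saves $\Omega(\alpha)$.

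Suppose now that $\ip{\nabla S}{d_q}\ge0$ for all unused $q$, and take any policy with $\alpha\le1/2$. Let $y'$ be any feasible flow on used routes, with loads $x'$. Multiplying~\eqref{eq:netobey} by $y_q'/f_i$ and summing gives $\E\ip{h-(1-\alpha)y'}{J}\le0$. If $J^*$ denotes the equilibrium route costs, then $\ip{h-(1-\alpha)y'}{J^*}\ge0$. Hence $\E\ip{h-(1-\alpha)y'}{J-J^*}\le0$. Substitute
\[
h-(1-\alpha)y'=(y-y^*)-(w-\alpha y^*)-(1-\alpha)(y'-y^*),
\]
and put $X=x-x^*$. Since $K$ is strongly monotone and Lipschitz, there is a constant $C_1$ with
\[
\kappa\,\E|X|^2\le C_1\alpha\,\E|X|+(1-\alpha)\ip{x'-x^*}{\E[K(x)-K(x^*)]} .
\]
Taking $y'=y^*$ shows that $\E|X|^2=O(\alpha^2)$. Letting $x'-x^*$ range over a fixed small ball in $T$ then shows that $\Pi\,\E[K(x)-K(x^*)]=O(\alpha^2)$. By Taylor's theorem, $\Pi A\,\E[X]=O(\alpha^2)$.

We can write $\E[X]=\sum_{q\text{ unused}}\E[y_q]d_q+t$ with $t\in T$. Then $\Pi At=O(\alpha^2)$, so $t=O(\alpha^2)$. Finally,
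\[
\E[S(x)]-S(x^*)=\sum_{q\text{ unused}}\E[y_q]\ip{\nabla S}{d_q}+O(\alpha^2)\ge-O(\alpha^2),
\]
with constants independent of the policy. Together with (a), this gives $\Delta(\alpha)=\Theta(\alpha^2)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For two-exit diverges satisfying~\eqref{eq:ass}, we found the lowest expected social cost that commands and advice can achieve. Without private advice, nothing is gained until the commanded flow of the overloaded exit exceeds its equilibrium steadfast flow. With private advice, every positive penetration rate $\alpha$ at that exit helps, but the saving never exceeds the fraction $\alpha^2/8$ of the equilibrium cost. Below the threshold, and when the optimum has bypassing, it obeys the sharp bound~\eqref{eq:law}. The threshold also disappears at regular, locally inefficient equilibria of general networks. We have not determined the best constant for networks, nor whether a saving can be guaranteed at every equilibrium of the messaging scheme rather than at the obedient one.

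\begin{thebibliography}{99}

\bibitem{mlh} N. Mehr, R. Li and R. Horowitz. A game theoretic macroscopic model of bypassing at traffic diverges with applications to mixed autonomy networks. arXiv:1809.02762, 2018. A journal version appeared in \emph{Transportation Research Part B}, 2021. Numbering refers to the arXiv version.

\bibitem{korilis} Y. A. Korilis, A. A. Lazar and A. Orda. Achieving network optima using Stackelberg routing strategies. \emph{IEEE/ACM Transactions on Networking}, 5(1), 1997.

\bibitem{roughgarden} T. Roughgarden. Stackelberg scheduling strategies. \emph{SIAM Journal on Computing}, 33(2), 2004.

\bibitem{bonifaci} V. Bonifaci, T. Harks and G. Sch\"afer. Stackelberg routing in arbitrary networks. \emph{Mathematics of Operations Research}, 35(2):330--346, 2010.

\bibitem{kolarich} M. Kolarich and N. Mehr. Stackelberg routing of autonomous cars in mixed-autonomy traffic networks. arXiv:2204.10457, 2022.

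\bibitem{sharma} Y. Sharma and D. P. Williamson. Stackelberg thresholds in network routing games or the value of altruism. \emph{Games and Economic Behavior}, 67(1):174--190, 2009.

\bibitem{jebbari} Y. Jebbari, W. Krichene, J. D. Reilly and A. M. Bayen. Stackelberg thresholds on parallel networks with horizontal queues. \emph{IEEE Conference on Decision and Control}, 2013.

\bibitem{lmh} R. Li, N. Mehr and R. Horowitz. An extended game-theoretic model for aggregate lane choice behavior of vehicles at traffic diverges with a bifurcating lane. arXiv:1904.08358, 2019.

\bibitem{wang} K. Wang, H. He and R. Li. When altruism meets autonomy: managing bottleneck congestion with strategic autonomous vehicles. arXiv:2604.21941, 2026.

\bibitem{das} S. Das, E. Kamenica and R. Mirka. Reducing congestion through information design. \emph{Allerton Conference on Communication, Control, and Computing}, 2017.

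\bibitem{zhu} Y. Zhu and K. Savla. Information design in nonatomic routing games with partial participation: computation and properties. \emph{IEEE Transactions on Control of Network Systems}, 2022.

\bibitem{ambrogio} A. Ambrogio, L. Cianfanelli, G. Como and P. Frasca. Bayesian equilibria of heterogeneous non-atomic routing games with private information. arXiv:2606.05424, 2026.

\bibitem{diaz} J. D\'iaz, D. Mitsche, N. Rustagi and J. Saia. On the power of mediators. \emph{Workshop on Internet and Network Economics}, 2009.

\bibitem{kst} F. Koessler, M. Scarsini and T. Tomala. Convergence and correlation in large games. arXiv:2107.06312, version of February 2023.

\bibitem{vsz} B. von Stengel and S. Zamir. Leadership games with convex strategy sets. \emph{Games and Economic Behavior}, 69(2), 2010.

\bibitem{conitzer} V. Conitzer and D. Korzhyk. Commitment to correlated strategies. \emph{AAAI Conference on Artificial Intelligence}, 2011.

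\bibitem{jamroz} G. Jamr\'oz, {\L}. Gorczyca and R. Kucharski. Randomized routing strategies of fleets of CAVs may prove market efficient. arXiv:2607.14859, 2026.

\end{thebibliography}

\end{document}
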